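\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Fractional-power errors of density evolution in lightly loaded CDMA detection dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the accuracy of density evolution (DE) for the hard-decision parallel interference canceller on a randomly spread, synchronous, equal-power CDMA channel at light load. The noise variance is fixed and positive, the large-system limit is taken first, and the load $\beta$ then tends to zero. For stages $2\le t\le(\ln 1/\beta)^{1/5}$, we prove that DE overestimates the bit error rate by $\beta^{\alpha_t+o(1)}$, where $\alpha_t=5/3-2^{1-t}/3$ for even $t$ and $\alpha_t=11/6-2^{1-t}/3$ for odd $t$. For fixed $t$ we also obtain the leading constant. Over this range of stages the error rate therefore alternately rises and falls, however small the load, and is lowest at stage 2. For Gaussian spreading, we prove that the error rate of the maximum-likelihood detector agrees with DE to within $\beta^{2-o(1)}$. At small load, each of these stages thus has a strictly lower bit error rate than maximum-likelihood detection.
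\end{abstract}

\maketitle

\section{Introduction}

In code-division multiple-access (CDMA), many users transmit at once, and the receiver must separate their bits with the help of their spreading codes. The maximum-likelihood (ML) detector does so by solving a combinatorial problem which is hard in the worst case \cite{Verdu}. The parallel interference canceller (PIC) is a cheap substitute \cite{VA}. At each stage it subtracts the interference implied by the previous decisions and then takes new hard decisions.

Tanaka calculated the bit error rate (BER) of the ML detector by the replica method \cite{Tanaka}, and rigorous bounds which are accurate at weak noise are also known \cite{TV,TZP}. Van der Hofstad and Klok studied large deviations of PIC \cite{HK}. For a number of users proportional to the code length, Tanaka and Okada described PIC by density evolution (DE), which treats the local field as Gaussian \cite{TO}. Mimura and Okada then obtained the exact description by generating functional analysis (GFA) \cite{MO,MO2}. It contains a retarded self-interaction, the Onsager reaction term, which DE omits. For smooth nonlinearities, such descriptions have since been proved at any fixed number of stages \cite{CCM,Han}.

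The experiments of \cite{MO} distinguish two regimes. Above a critical load the BER oscillates and DE is poor. Below it the BER appears to settle and DE is fairly accurate. We ask how far the two statements about the second regime can be sharpened. The proofs of the limiting equations do not answer this, since they do not solve the equations. To our knowledge, neither the sign nor the order of the error of DE has been determined.

In this paper we determine both, at fixed positive noise variance and load $\beta\to0$, for stages $2\le t\le(\ln1/\beta)^{1/5}$. DE overestimates the BER by $\beta^{\alpha_t+o(1)}$, where
\begin{equation}
\alpha_t=\begin{cases}\frac53-\frac23\,2^{-t},& t\ \text{even},\\[1mm] \frac{11}6-\frac23\,2^{-t},& t\ \text{odd}.\end{cases}
\label{alpha}
\end{equation}
The first exponents are $3/2$, $7/4$, $13/8$ and $29/16$. Since the even and odd exponents have different limits, the BER oscillates throughout this range of stages. For Gaussian spreading we also show that the omitted term makes PIC better than the ML detector.

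Several ingredients have antecedents. A parity structure of the response is familiar from parallel spin dynamics \cite{GDM,BBV}, and so is the square-root growth of small distances under sign updates \cite{Derrida}. The benefit of cancelling only part of the interference is known from \cite{DSR}. Our main steps are a formula for the error of DE in terms of the response function, and matching upper and lower bounds on the response to the first two stages.

\section{System model}

There are $K$ users and $N$ chips, and the received vector is
\begin{equation}
\vec y=\vec S\vec b+\sigma\vec n .
\end{equation}
Here $\vec b\in\{-1,1\}^K$, the noise $\vec n$ is standard Gaussian, and $\sigma>0$. The entries of $\sqrt N\vec S$ are independent, and are either uniform on $\{-1,1\}$, as in \cite{MO}, or standard Gaussian. By symmetry we take all $b_i=1$.

Let $\vec J$ be $\vec S^{\mathsf T}\vec S$ with its diagonal removed. PIC is the iteration
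\begin{equation}
\hat{\vec b}(t+1)=\sgn\vec u(t),\qquad \vec u(t)=\vec S^{\mathsf T}\vec y-\vec J\hat{\vec b}(t),\qquad \hat{\vec b}(-1)=\vec 0 .
\end{equation}
Stage 0 is the matched filter. We write $P_b(t)$ for the limit of the BER of $\hat{\vec b}(t)$ as $K,N\to\infty$ with $K/N\to\beta$. The prediction of DE, recalled in Appendix \ref{appDE}, is $P_{\rm DE}(t)$. The ML detector minimises $\|\vec y-\vec S\vec x\|$ over $\vec x\in\{-1,1\}^K$, and its expected BER is $P_{\rm ML}^{(K)}$.

Let $Q$ be the standard Gaussian tail function and $f$ the density of $N(1,\sigma^2)$. We use the constants
\begin{equation}
p=Q(1/\sigma),\quad \rho=f(0),\quad \lambda=4\rho\sqrt{2/\pi},\quad \varepsilon=\lambda^2\beta,\quad P_*=p+\frac{2\rho p}{\sigma^2}\beta .
\end{equation}
Thus $p$ is the single-user BER, and $f'(0)=\rho/\sigma^2$.

\section{Generating functional analysis}

\subsection{Effective process}

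Let $w\sim N(1,\sigma^2)$, and let $\psi_{-1},\psi_0,\dots$ be a centred Gaussian sequence independent of $w$. The single-user process of \cite{MO} can be written, with $x_{-1}=0$, as
\begin{gather}
x_{t+1}=\sgn u_t,\qquad u_t=V_t+\sum_{s=0}^{t-1}\Gamma(t,s)x_s, \label{eff1}\\
V_t=\sum_{s=-1}^tA(t,s)(w+\psi_s),\qquad \vec A=(\vec 1+\beta\vec G)^{-1},\qquad \vec\Gamma=\vec1-\vec A, \label{eff2}\\
\E\psi_t\psi_s=\beta\,\E(1-x_t)(1-x_s). \label{eff3}
\end{gather}
The response $G(t,s)$ is the derivative of $\E x_t$ with respect to a constant added to $V_s$, with all coefficients held fixed. It vanishes for $s\ge t$, so the equations are recursive. The signal term is $k_t=\sum_sA(t,s)$. Appendix \ref{appSE} proves that $P_b(t)=\Pr(x_t=-1)$ for both kinds of spreading.

The vector $(V_{-1},\dots,V_t)$ is nondegenerate. Indeed, if this holds up to $t-1$, every sign pattern of $x_0,\dots,x_t$ corresponds to a shifted orthant and has positive probability. Hence $1,x_0,\dots,x_t$ are linearly independent, and (\ref{eff2}) and (\ref{eff3}) give the claim for $t$.

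It is convenient to put $H(t,s)=G(t+1,s)$ for $-1\le s\le t$. Fix $s$, and let $x_r^\pm$ and $u_r^\pm$ be the decisions and fields obtained when $x_{s+1}$ is forced to be $\pm1$. Then
\begin{equation}
H(t,s)=\E\big[\delta(u_s)\,(x^+_{t+1}-x^-_{t+1})\big].
\label{resp}
\end{equation}
Neither $x^\pm$ nor $u_s-V_s$ depends on $V_s$. Thus (\ref{resp}) is an ordinary integral over the other $V_r$, with the joint density evaluated at the value of $V_s$ which makes $u_s=0$. For $Z$ jointly Gaussian with the $V_r$, integration by parts gives
\begin{equation}
\mathrm{Cov}(Z,x_{t+1})=\sum_sH(t,s)\,\mathrm{Cov}(Z,V_s).
\label{stein}
\end{equation}

\begin{lemma}\label{Lsign}
The entries $G(t,s)$ and $\Gamma(t,s)$ are nonnegative for odd $t-s$ and nonpositive for even $t-s$. In (\ref{resp}), $(-1)^{t-s}(x^+_{t+1}-x^-_{t+1})\ge0$ pointwise.
\end{lemma}

\begin{proof}
Suppose that the rows of $\vec G$ up to $t$ have these signs. Then so do the same rows of $\vec\Gamma=\sum_{m\ge1}(-1)^{m-1}\beta^m\vec G^m$. For $s<r\le t$,
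\[
(-1)^{r-s}(u_r^+-u_r^-)=\sum_{q=s+1}^{r-1}|\Gamma(r,q)|\,(-1)^{q-1-s}(x_q^+-x_q^-).
\]
Induction on $r$ gives the pointwise inequality, and (\ref{resp}) gives the signs in row $t+1$.
\end{proof}

\subsection{Error rate at light load}

From now on $\sigma$ is fixed and $\beta$ is sufficiently small. Put
\[
\ell=\ln(1/\beta),\qquad T=\lfloor\ell^{1/5}\rfloor .
\]
All fields have index at most $T$, and estimates are uniform in the indices unless these are said to be fixed. The letters $C,c$ denote positive constants depending only on $\sigma$, and $\Lambda$ denotes a factor of the form $e^{CT}$. Their values may change between formulas. Note that $e^{CT^4}=\beta^{-o(1)}$. The norm of a random variable is its $L^2$ norm.

We first have $|H(t,s)|\le2^{T+1}/\sigma$. To see this, suppose that the bound holds for the rows of $\vec G$ up to $t$. The Neumann series then gives $k_s\ge1/2$ for $s\le t$, so the density of $V_s$ is at most $1/\sigma$. Since $u_s-V_s$ takes at most $2^T$ values, (\ref{resp}) gives the bound for the next row. Consequently
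\begin{equation}
\Gamma(t,s)=\beta G(t,s)+O(\Lambda\beta^2),\qquad k_t=1+O(\Lambda\beta),
\label{apriori}
\end{equation}
and we can write
\begin{equation}
V_t=k_t(w+z_t),\qquad \|z_t-\psi_t\|\le\Lambda\beta^{3/2},
\label{z}
\end{equation}
where the $z_t$ are centred Gaussian variables independent of $w$. Moreover,
\begin{equation}
x_{t+1}=\sgn(w+z_t)\quad\text{unless}\quad|w+z_t|\le\Lambda\beta .
\label{window}
\end{equation}
Since $\|\psi_t\|^2\le4\beta$, it follows that $P_b(t)=p+O(\Lambda\beta)$ for $t\ge0$. Equation (\ref{eff3}) and Taylor's formula now give, for $t\ge0$,
\begin{equation}
\E z_t^2=4p\beta+O(\Lambda\beta^2),\qquad \Pr(V_t<0)=P_*+O(\Lambda\beta^2).
\label{gauss}
\end{equation}
Taking $Z=w$ in (\ref{stein}) and using (\ref{window}), we also obtain the sum rule
\begin{equation}
\sum_sH(t,s)=2\E f(-z_t)+O(\Lambda\beta)=2\rho+O(\Lambda\beta).
\label{sumrule}
\end{equation}

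The next lemma expresses the effect of the reaction term through the responses and the distances $\Delta(t,s)=\|\psi_t-\psi_s\|$.

\begin{lemma}\label{Lcorr}
For $t\ge0$,
\begin{equation}
P_*-P_b(t+1)=\frac{p\beta}{\sigma^2}H(t,-1)+\frac1{4\sigma^2}\sum_{s=0}^{t-1}H(t,s)\Delta(t,s)^2+O(\Lambda\beta^2).
\label{corr}
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi=x_{t+1}-\sgn(w+z_t)$. By (\ref{gauss}), the left side is $\frac12\E\xi+O(\Lambda\beta^2)$. The function $\xi$ is odd in $(w,\psi)$ almost everywhere, and $f(w)/f(-w)=e^{2w/\sigma^2}$. Symmetrising gives the Nishimori-type identity \cite{Nishimori}
\[
\E\xi=\E[\xi\tanh(w/\sigma^2)].
\]
By (\ref{window}), $\E|\xi w^3|\le\Lambda\beta^{5/2}$ and $\E|\xi(w+z_t)|\le\Lambda\beta^2$. Therefore $\sigma^2\E\xi=-\E[z_t\xi]+O(\Lambda\beta^2)$.

Integration by parts gives
\[
\E[z_tx_{t+1}]=\sum_sk_sH(t,s)\E z_tz_s,\qquad \E[z_t\sgn(w+z_t)]=2\E f(-z_t)\,\E z_t^2 .
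\]
With (\ref{apriori}), (\ref{z}) and (\ref{sumrule}), these yield
\[
\sigma^2\E\xi=\sum_{s<t}H(t,s)\,\E[\psi_t(\psi_t-\psi_s)]+O(\Lambda\beta^2).
\]
The last expectation equals $2\beta P_b(t)$ for $s=-1$. For $s\ge0$ it equals $\frac12\Delta(t,s)^2+2\beta[P_b(t)-P_b(s)]$. Substituting $P_b=p+O(\Lambda\beta)$ completes the proof.
\end{proof}

\subsection{Scales of the effective noise}

Define
\begin{equation}
\eta_s=\varepsilon^{2^{-s-2}},\qquad \Delta_s=\lambda\beta/\eta_s\qquad(s\ge-1).
\end{equation}
Then $\Delta_{-1}=\sqrt\beta$ and $\Delta_{s+1}^2=\lambda\beta\Delta_s$, and $\Delta_s$ decreases to $\lambda\beta$.

\begin{lemma}\label{Lscale}
For $t>s$, we have $|\Delta(t,s)-\Delta_s|\le\Lambda\beta$.
\end{lemma}

\begin{proof}
For $s=-1$, $\Delta(t,-1)^2=\beta\E x_t^2=\beta$. By (\ref{window}),
\[
\Pr(x_{t+1}\ne x_{s+1})=\rho\,\E|z_t-z_s|+O(\Lambda\beta).
\]
Multiplying by $4\beta$ gives $\Delta(t+1,s+1)^2=\lambda\beta\Delta(t,s)+O(\Lambda\beta^2)$. Since $\Delta_{s+1}\ge\lambda\beta$,
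\[
|\Delta(t+1,s+1)-\Delta_{s+1}|\le|\Delta(t,s)-\Delta_s|+\Lambda\beta .
\]
We iterate this at most $T+1$ times.
\end{proof}

The reaction felt by a user whose decisions have all been $+1$ is $a_r=\sum_{q=0}^{r-1}\Gamma(r,q)$. We have $a_{-1}=a_0=0$ and
\begin{equation}
a_r=2\rho\beta+O(\Lambda\beta^{3/2})\qquad(r\ge1).
\label{a}
\end{equation}
Indeed, for $t\ge0$ the integrand of $H(t,-1)$ vanishes unless $|V_t|\le\Lambda\beta$, and the density of $(V_{-1},V_t)$ is at most $C/\sqrt\beta$. Hence $|H(t,-1)|\le\Lambda\sqrt\beta$, and (\ref{a}) follows from (\ref{apriori}) and (\ref{sumrule}).

We next need a quantitative form of nondegeneracy which includes the late stages, where the scales $\Delta_s$ are no longer separated.

\begin{lemma}\label{Ldens}
For $q_0<\dots<q_m$, the joint density of $(V_{q_0},\dots,V_{q_m})$ is at most $e^{CT^3}\prod_{i<m}\Delta_{q_i}^{-1}$.
\end{lemma}

\begin{proof}
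Let $F_t$ be the event $\{x_0=\dots=x_{t-1}=1,\ x_t=-1\}$, and put $\kappa=\frac\rho2Q(2)^{T+1}$. We first show that
\begin{equation}
\Pr(F_t)\ge\kappa^2\beta .
\label{fresh}
\end{equation}
This is clear for $t=0$. If it holds for $t$, then $\Delta(t,r)\ge2\kappa\beta$ for all $r<t$. The event $F_{t+1}$ is
\begin{equation}
\max_{r<t}\,(-z_r-a_r/k_r)\le w<-z_t-a_t/k_t .
\label{interval}
\end{equation}
The variables $\psi_r-\psi_t$ with $r<t$ have nonnegative covariances, because $(x_t-x_r)(x_t-x_{r'})\ge0$ pointwise. Slepian's inequality \cite{Slepian} bounds their joint upper tail below by that of independent variables. Thus, with probability at least $Q(2)^{T+1}$, we have $\psi_r-\psi_t\ge2\Delta(t,r)$ for all $r<t$.

Outside an event of probability at most $\beta$, all $|z_r-\psi_r|\le\beta^{1.4}$ and all $|z_r|\le\beta^{0.4}$. Also $|a_r/k_r-a_t/k_t|\le\Delta(t,r)/2$. This follows from (\ref{a}) when $r\ge1$, and from $\Delta(t,r)\ge c\beta^{3/4}$ when $r\le0$. Hence, with probability at least $\frac12Q(2)^{T+1}$, (\ref{interval}) contains an interval of length $2\kappa\beta$ on which $f\ge\rho/2$. Since $w$ is independent of $\psi$, (\ref{fresh}) holds for $t+1$.

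Now regard $\psi_{-1},\dots,\psi_T$ as points in $L^2$. The volume of the parallelepiped spanned by the $\psi_r-\psi_T$ is the product of the distances from each point to the affine hull of its predecessors, in any ordering. If $\sum c_q=1$, then
\[
\Big\|\psi_r-\sum c_q\psi_q\Big\|^2=\beta\,\E\Big(x_r-\sum c_qx_q\Big)^2 .
\]
Let $L$ be the first index with $\Delta_L\le e^{C_1T}\beta$, where $C_1$ is a large constant. We have $1\le L\le T$, because $\eta_T\to1$. Use the ordering $L,L+1,\dots,T,L-1,\dots,-1$.

For $r>L$, restriction to $F_r$ shows that the distance is at least $2\kappa\beta\ge\Delta_r/\Lambda$. For $0\le r<L$, restrict to the event $x_r\ne x_{r+1}=\dots=x_T$. The squared distance is then at least
\[
\Delta(T,r)^2-\sum_{r<r'<T}\Delta(T,r')^2\ge(\Delta_r-\Lambda\beta)^2-T(\Delta_{r+1}+\Lambda\beta)^2\ge\Delta_r^2/4 ,
\]
where $\Lambda$ is the factor of Lemma \ref{Lscale} and $C_1$ is large enough. For $r=-1$ the squared distance is at least $\beta\Pr(x_0=\dots=x_T)\ge\beta/4$.

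Since also $\Delta_L\le\Lambda\Delta_T$, the variables $(\psi_r-\psi_T)/\Delta_r$, $r<T$, have Gram determinant at least $e^{-CT^2}$. Their norms are at most $\Lambda$, so the least eigenvalue of their covariance is at least $e^{-CT^2}$, with a larger $C$. By (\ref{z}), replacing $\psi$ by $z$ moves each variable by at most $\Lambda\sqrt\beta$, which preserves a bound of this form.

The same eigenvalue bound follows for $(z_{q_i}-z_{q_m})/\Delta_{q_i}$, $i<m$. Their joint density is therefore at most $e^{CT^3}$. Given all the $z_r$, the density of $w+z_{q_m}$ is bounded. A linear change of variables proves the lemma.
\end{proof}

\subsection{Response functions}

For $t\ge s$ define
\begin{equation}
\Pi(t,s)=\begin{cases}\eta_s\eta_{s+2}\cdots\eta_{t-2},&t-s\ \text{even},\\ \beta,&t-s\ \text{odd},\end{cases}
\end{equation}
with $\Pi(s,s)=1$. In the even case $\Pi(t,s)\ge\varepsilon^{2/3}\gg\beta$.

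\begin{lemma}\label{Lresp}
We have $|H(t,s)|\le\beta^{-o(1)}\Pi(t,s)$. If $s\in\{-1,0\}$ and $t=s+2j$ with $j\ge1$, then also $H(t,s)\ge\beta^{o(1)}\Pi(t,s)$, and for fixed $j$,
\begin{equation}
H(t,s)\sim2^{1-j}\rho\,\Pi(t,s).
\label{sharp}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $t>s$. Split (\ref{resp}) according to the two decision sequences $x^+$ and $x^-$, which gives at most $4^{T+2}$ terms. Within one term, call $r$ active if $x_{r+1}^+\ne x_{r+1}^-$. The first active index is $s$, and the term vanishes unless $t$ is active.

If $r>s$ is active, then $u_r^+$ and $u_r^-$ have different signs. This confines $V_r$ to a fixed interval of length $|u_r^+-u_r^-|$. The length is at most $2(T+2)|\Gamma(r,q+1)|$ for some active $q\le r-2$. Starting at $t$ and repeatedly choosing such a predecessor, we obtain a chain $s=q_0<\dots<q_m=t$ whose steps are at least 2. The value of $V_s$ is fixed within the term. By Lemma \ref{Ldens}, the term is at most
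\begin{equation}
e^{CT^3}\prod_{i=1}^m\frac{|\Gamma(q_i,q_{i-1}+1)|}{\Delta_{q_{i-1}}}
\label{chain}
\end{equation}
in absolute value.

We prove $|H(t,s)|\le M^{t-s+1}\Pi(t,s)$ by induction on $t-s$, where $M=e^{C_2T^3}$ and $C_2$ is large. The case $t=s$ follows from $|H|\le\Lambda$. By (\ref{apriori}) and the induction hypothesis, a step $q\to q'$ contributes to (\ref{chain}) a factor at most
\[
(2/\lambda)\,M^{q'-q-1}\,\eta_q\,\Pi(q'-1,q+1).
\]
For an odd step, $\eta_q\Pi(q'-1,q+1)\le\beta$. For an even step, the relation $\eta_{r-1}=\eta_r^2$ gives
\begin{equation}
\eta_q\,\Pi(q'-1,q+1)=\Pi(q',q)\,\Pi(q',q+2)\le\Pi(q',q).
\label{step}
\end{equation}
The product of these bounds along the chain is $\Pi(t,s)$ if all steps are even, and at most $\beta\le\Pi(t,s)$ otherwise. The powers of $M$ multiply to at most $M^{t-s-1}$, and one more factor $M$ absorbs the prefactors and the number of terms. This closes the induction. Finally, $M^{T+2}=\beta^{-o(1)}$.

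\emph{Lower bound.} Let $s\in\{-1,0\}$, so that $u_s=V_s$, and put
\[
I(a)=\E\big[\delta(V_s)\,\mathbf 1\{|V_r|<a\ \text{for}\ r=s+2,s+4,\dots,t\}\big].
\]
Suppose that $|V_r|<a_r$ for these $r$. Then $x^\pm_{r+1}=\pm1$ for each of them, by induction. Indeed, in (\ref{eff1}) the decisions at odd lags all equal $\pm1$, and the coefficients at even lags are nonpositive, so $\pm u_r^\pm\ge\pm V_r+a_r>0$. Elsewhere the integrand of (\ref{resp}) is nonnegative by Lemma \ref{Lsign}. By (\ref{a}),
\begin{equation}
H(t,s)\ge2I(a_-)\quad\text{for some}\quad a_-\sim2\rho\beta .
\label{low}
\end{equation}
Integrating over $w$ and discarding the event $|z_s|>\beta^{0.4}$ gives
\begin{equation}
I(a)=(\rho+o(1))\,\Pr\big(k_r|z_r-z_s|<a\ \text{for}\ r=s+2,\dots,t\big)+O(\beta).
\label{I}
\end{equation}
For $a=a_-$, this event holds if $|z_{r+2}-z_r|<\rho\beta/T$ for $r=s,s+2,\dots,t-2$. By Lemma \ref{Lscale}, each of these conditions has probability at least $\eta_r/\Lambda$. For centred jointly Gaussian variables, \v Sid\'ak's inequality \cite{Sidak} states that $\Pr(|Z_i|<c_i\ \text{for all}\ i)\ge\prod_i\Pr(|Z_i|<c_i)$. Thus $H(t,s)\ge e^{-CT^2}\Pi(t,s)$.

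\emph{The constant.} Let $j$ be fixed. A chain with an odd step contributes at most $\beta^{1-o(1)}$. A chain with an even step longer than 2 gains in (\ref{step}) the factor $\Pi(q',q+2)\le\eta_{t-2}$, which is of the order of a fixed positive power of $\beta$. Both kinds contribute $o(\Pi(t,s))$.

In the remaining terms all of $s+2,s+4,\dots,t$ are active. At these indices $|V_r|\le\sum_{q\ge0}|\Gamma(r,q)|$. This sum is at most $a_r+\beta^{2-o(1)}$, since the upper bound already proved gives $|\Gamma(r,q)|\le\beta^{2-o(1)}$ at even lags. Hence
\begin{equation}
H(t,s)\le2I(a_+)+o(\Pi(t,s))\quad\text{for some}\quad a_+\sim2\rho\beta .
\label{up}
\end{equation}

The variables $(z_{r+2}-z_r)/\Delta_r$, $r=s,s+2,\dots,t-2$, have variances tending to 1. Their covariances tend to 0, because for $r<r'$,
\[
|\E(\psi_{r+2}-\psi_r)(\psi_{r'+2}-\psi_{r'})|\le4\beta\Pr(x_{r'+2}\ne x_{r'})\sim\Delta_{r'}^2=o(\Delta_r\Delta_{r'}).
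\]
In these variables, the region in (\ref{I}) with $a=a_\pm$ shrinks to the origin and has volume asymptotic to $\prod_r4\rho\beta/\Delta_r$. Its probability is therefore asymptotic to
\[
\prod_r\frac{4\rho\beta}{\sqrt{2\pi}\,\Delta_r}=\prod_r\frac{\eta_r}2=2^{-j}\Pi(t,s).
\]
Equations (\ref{low})--(\ref{up}) give (\ref{sharp}).
\end{proof}

\section{Results and discussion}

We can now compare the true dynamics with DE.

\begin{theorem}\label{T1}
Fix $\sigma>0$, take binary or Gaussian spreading, and let $\beta\to0$. Let $T=\lfloor(\ln1/\beta)^{1/5}\rfloor$, and let $\alpha_t$ be given by (\ref{alpha}). Uniformly in $1\le t\le T$, we have $|P_{\rm DE}(t)-P_*|\le\beta^{2-o(1)}$. Uniformly in $2\le t\le T$,
\begin{equation}
P_{\rm DE}(t)-P_b(t)=\beta^{\alpha_t+o(1)} .
\end{equation}
For each fixed $j\ge1$,
\begin{align}
P_{\rm DE}(2j)-P_b(2j)&\sim\frac{2\rho p}{2^j\sigma^2}\,\beta\,\varepsilon^{\frac23(1-4^{-j})},\\
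P_{\rm DE}(2j+1)-P_b(2j+1)&\sim\frac{\rho}{2^{j+1}\sigma^2}\,\beta\,\varepsilon^{\frac56-\frac134^{-j}} .
\end{align}
\end{theorem}

\begin{proof}
The estimate for DE is proved in Appendix \ref{appDE}, so it remains to evaluate (\ref{corr}). By Lemma \ref{Lresp}, the terms with odd $t-s$ are at most $\beta^{2-o(1)}$ in absolute value. The terms with even $t-s$ are nonnegative and at most $\beta^{-o(1)}\Pi(t,s)\Delta_s^2$. These bounds decrease with $s$, because
\[
\Pi(t,s+2)\Delta_{s+2}^2=\eta_s^{1/2}\,\Pi(t,s)\Delta_s^2 .
\]
The first such term has $s\in\{-1,0\}$, and Lemmas \ref{Lscale} and \ref{Lresp} give a matching lower bound for it. It therefore determines the exponent, and for fixed $t$ it also determines the constant. The stated formulas follow from (\ref{sharp}) and
\[
\Pi(2j-1,-1)=\varepsilon^{\frac23(1-4^{-j})},\qquad \Pi(2j,0)=\varepsilon^{\frac13(1-4^{-j})},\qquad \Delta_0^2=\beta\varepsilon^{1/2}. \qedhere
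\]
\end{proof}

The ML detector has no correction of this size. Appendix \ref{appML} proves the following.

\begin{theorem}\label{T2}
Fix $\sigma>0$ and take Gaussian spreading. As $\beta\to0$,
\[
\limsup_{K\to\infty}\,|P_{\rm ML}^{(K)}-P_*|\le\beta^{2-o(1)} .
\]
\end{theorem}

The even exponents lie in $[3/2,5/3)$ and the odd ones in $[7/4,11/6)$. Also $P_b(1)=P_{\rm DE}(1)$, since the reaction term is empty before $u_1$. Comparing exponents gives the next statement.

\begin{corollary}
Fix $\sigma>0$. For all sufficiently small $\beta$, the following hold.

(a) Among stages $1,\dots,T$, every even stage has a lower BER than every odd stage. For even $t$ with $2\le t<T$, the increase $P_b(t+1)-P_b(t)$ is $\beta^{\alpha_t+o(1)}$.

(b) Stage 2 has the lowest BER among stages $1,\dots,T$.

(c) With Gaussian spreading, $P_b(t)<\liminf_{K\to\infty}P_{\rm ML}^{(K)}$ for all $2\le t\le T$.
\end{corollary}

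There is also a consequence at loads which are not small.

\begin{corollary}
Fix $\sigma>0$ and $t\ge2$. The loads $\beta>0$ at which $P_{\rm DE}(t)=P_b(t)$ have no accumulation point in $[0,\infty)$.
\end{corollary}

\begin{proof}
The probability of each decision pattern is a Gaussian orthant probability, and each response is a linear combination of derivatives of such probabilities in the mean. These quantities are real analytic in the mean and the nondegenerate covariance. By induction, $P_b(t)$ and $P_{\rm DE}(t)$ are real analytic in $\beta\in(0,\infty)$. Their difference is nonzero for all small $\beta$ by Theorem \ref{T1}.
\end{proof}

The exponents have a simple interpretation. The reaction term acts as a hysteresis of half-width about $2\rho\beta$ between decisions two stages apart. For a user near the decision threshold, the noise moves by about $\Delta_r$ between $u_r$ and $u_{r+2}$, and stays inside the hysteresis window with probability about $\eta_r/2$. The even stages thus remember the matched filter, with an exponent which approaches $\frac12+\frac18+\frac1{32}+\dots=\frac23$. The odd stages remember stage 1, with an exponent which approaches $\frac13$.

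By (\ref{corr}), these memories lower the BER with weights of order $\beta$ and $\beta^{3/2}$, which accounts for $5/3$ and $11/6$. At the even stages the canceller in effect mixes in a field from which nothing has been cancelled, as a partial canceller does by design \cite{DSR}. The ML detector minimises the block error probability rather than the BER, so it can be beaten \cite{Verdu}. Here it is beaten by the unmodified hard-decision iteration.

Two differences between DE and GFA are identified in \cite{MO}: the reaction term, and the presence of nonadjacent responses in the signal term. Equation (\ref{gauss}) shows that the signal and noise terms of GFA alone give the BER of DE to within $\beta^{2-o(1)}$. At light load the leading error is therefore entirely due to the reaction term. Moreover, at a fixed stage $t\ge2$, every approximation of the form $c_0+c_1\beta+O(\beta^2)$ has an error of order at least $\beta^{\alpha_t}$. No power series in the load can improve on the order attained by DE.

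\section{Conclusions}

At fixed positive noise variance and light load, we found the sign and the exponent of the error of DE at all stages $2\le t\le(\ln1/\beta)^{1/5}$, and its leading constant at each fixed stage. In this range the BER oscillates and, with Gaussian spreading, stays below that of the ML detector. The range is much longer than the initial contraction, since $\Delta_t$ is already of order $\beta$ after $\log_2\ln(1/\beta)$ stages. We have not proved that the oscillation of the BER persists as $t\to\infty$ at a fixed load, and we have not extended Theorem \ref{T2} to binary spreading.

\appendix

\section{Density evolution}\label{appDE}

DE is the process (\ref{eff1})--(\ref{eff3}) with the sum in (\ref{eff1}) deleted, and with all averages taken in the resulting process. Its only nonzero responses are $U_t=G(t,t-1)$, so that
\[
V_{-1}=w+\psi_{-1},\qquad V_t=w+\psi_t-\beta U_tV_{t-1},\qquad P_{\rm DE}(t+1)=\Pr(V_t<0).
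\]
Taking means and covariances gives the recursion of \cite{TO}, which is summarised in the appendix of \cite{MO}. The proofs of nondegeneracy and of (\ref{apriori})--(\ref{gauss}) apply unchanged. Hence $P_{\rm DE}(t)=P_*+O(\Lambda\beta^2)$ for $1\le t\le T$.

\section{Validity of the effective process}\label{appSE}

Here $\beta$ and the number of stages are fixed. Put $\vec r(t)=\vec y-\vec S\hat{\vec b}(t)$. We show that the empirical law of the users' fields and decisions converges in probability to the law of (\ref{eff1}), together with second moments. We also show that the empirical law of $(n_\mu,r_\mu(t))$ converges in the same sense to that of $(n,R_t)$, where $n\sim N(0,1)$ is independent of $\psi$ and
\begin{equation}
R_t=\sum_sA(t,s)(\sigma n+\psi_s).
\label{chip}
\end{equation}

We use the following consequence of Definition 2.3 and Theorem 2.4 of \cite{Han}, applied conditionally on $\vec n$ to the symmetric matrix with off-diagonal blocks $\vec S$ and $\vec S^{\mathsf T}$. Let $\sqrt N\vec S$ have i.i.d.\ centred sub-Gaussian entries of unit variance. Suppose that an iteration alternately forms $\vec S\vec e(t)$ and $\vec S^{\mathsf T}\vec r(t)$. Suppose also that each input is an entrywise $C^3$ function, with bounded derivatives of orders one to three, of the earlier products and of $\vec n$ on the corresponding side. Then empirical averages of test functions with three polynomially bounded derivatives converge to expectations in which the two products are replaced by
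\[
\psi_t+\beta\sum_{s<t}\E\Big[\frac{\partial e_t}{\partial v_s}\Big]R_s
\qquad\text{and}\qquad
v_t+\sum_{s\le t}\E\Big[\frac{\partial R_t}{\partial\psi_s}\Big]e_s .
\]
Here $e_t$ and $R_t$ represent the inputs, and $\psi$ and $v$ are centred Gaussian with $\E\psi_t\psi_s=\beta\E e_te_s$ and $\E v_tv_s=\E R_tR_s$.

Apply this to $\vec e=\vec1-\vec x$, $\vec r=\sigma\vec n+\vec S\vec e$ and $\vec u=\vec x+\vec S^{\mathsf T}\vec r$, with $\vec x(t+1)=\tanh\gamma\vec u(t)$. The first replacement gives (\ref{chip}). The second gives $u_t=k_t+v_t+\sum_s\Gamma(t,s)x_s$. These are (\ref{eff1})--(\ref{eff3}) with $\tanh\gamma u$ in place of $\sgn u$.

As $\gamma\to\infty$, this process converges to the one with $\sgn$, by induction on $t$. Indeed, the limiting $u_t$ has no atom, and the responses converge by (\ref{stein}) because the limiting covariance is invertible.

It remains to compare the finite systems. Mark the smooth iteration by a superscript $\gamma$. With probability tending to one, $\|\vec S\|$ is bounded and the diagonal of $\vec S^{\mathsf T}\vec S$ is uniformly $1+o(1)$. Thus
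\[
\|\vec u(t)-\vec u^\gamma(t)\|+\|\vec r(t)-\vec r^\gamma(t)\|\le O(1)\,\|\hat{\vec b}(t)-\vec x^\gamma(t)\|+o(\sqrt K).
\]
For every $a>0$,
\[
\|\hat{\vec b}(t+1)-\vec x^\gamma(t+1)\|^2\le4\,\#\{i:|u_i^\gamma(t)|\le a\}+\frac4{a^2}\|\vec u(t)-\vec u^\gamma(t)\|^2+K(1-\tanh\gamma a)^2 .
\]
Divide by $K$, and let $K\to\infty$, $\gamma\to\infty$ and $a\to0$ in this order. Induction on $t$ proves the claims.

\section{Maximum-likelihood detection}\label{appML}

We prove Theorem \ref{T2}. Fix $0<\nu<1/10$ and an integer $L$ with $2^{-L}<\nu$. Constants may now depend on $L$. Put
\[
d=\beta^{1-\nu},\qquad \bar{\vec b}=\hat{\vec b}(L),\qquad \bar{\vec r}=\vec y-\vec S\bar{\vec b},\qquad
\mathcal X=\{\vec x\in\{-1,1\}^K:\|\vec y-\vec S\vec x\|\le\|\bar{\vec r}\|+4\}.
\]
Take $\beta$ small and fixed. Statements about $(\vec S,\vec n)$ below hold with probability tending to one as $K\to\infty$.

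\emph{Step 1: every $\vec x\in\mathcal X$ differs from $\bar{\vec b}$ in at most $dK$ places.}
By Lemma \ref{Lscale}, $\Pr(x_L\ne x_{L-1})=O(\beta^{1-2^{-L}})$. Hence $\vec g'=\bar{\vec b}-\hat{\vec b}(L-1)$ has at most $dK$ nonzero entries. Suppose that $\vec g=\vec x-\bar{\vec b}$ has support $B$ of size $aK$, with $a\ge d$. Expanding the square gives
\begin{equation}
4\sum_{i\in B}|u_i(L-1)|+2\vec g^{\mathsf T}\vec J\vec g'+\vec g^{\mathsf T}\vec J\vec g=\|\vec y-\vec S\vec x\|^2-\|\bar{\vec r}\|^2\le C\sqrt N .
\label{energy}
\end{equation}
The density of $u_{L-1}$ is bounded by a constant. By Appendix \ref{appSE}, at least half of the fields in $B$ exceed $ca$ in absolute value, uniformly in $B$. The sum is therefore at least $ca^2K$.

The singular values of $m\le N$ given columns of $\vec S$ lie within $\sqrt{m/N}+\theta$ of 1, except with probability at most $2e^{-N\theta^2/2}$ \cite{DS}. For $m\ge dK$ there are at most $e^{2m\ell}$ sets of columns. Taking $\theta^2=6m\ell/N$, we find that all such principal submatrices of $\vec J$ have norm at most $C\sqrt{m\ell/N}$. Thus (\ref{energy}) gives $ca^2\le Ca\sqrt{\beta a\ell}+o(1)$. This is impossible, since $a\ge d\gg\beta\ell$.

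\emph{Step 2: geometry of the residuals.}
For $\vec x\in\mathcal X$ put $\vec q(\vec x)=\vec S(\bar{\vec b}-\vec x)$. By Step 1, $\|\vec q\|^2\le CN\beta d$. The entries of $\vec S^{\mathsf T}\bar{\vec r}$ and of $\vec S^{\mathsf T}\vec n$ have limiting laws with Gaussian tails, uniformly in small $\beta$. Truncation at $\ell$ shows that any $dK$ of them have absolute sum at most $C\ell dK$. Hence
\[
|\vec q\cdot\bar{\vec r}|+|\vec q\cdot\vec n|\le CN\beta d\ell .
\]
Let $\zeta^2=\E z_L^2=4p\beta+O(\beta d)$. By (\ref{chip}), the component of $\bar{\vec r}$ orthogonal to $\vec n$ has squared norm $N(k_L^2\zeta^2+o(1))\ge cN\beta$. The projection $\mathsf P$ onto the span of $\vec n$ and $\bar{\vec r}$ therefore satisfies
\begin{equation}
\|\mathsf P\vec q(\vec x)\|\le C\sqrt{N\beta}\,d\ell\qquad(\vec x\in\mathcal X).
\label{proj}
\end{equation}

\emph{Step 3: adding one user.}
Add a user with bit $+1$ and an independent code $\vec c\sim N(\vec 0,\vec 1/N)$. By exchangeability, its ML error probability is $P_{\rm ML}^{(K+1)}$. Absorbing $\vec c$ into the Gaussian noise by a change of variables, we obtain
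\[
P_{\rm ML}^{(K+1)}=\E\Big[e^{(\sigma\vec c\cdot\vec n-\|\vec c\|^2/2)/\sigma^2}\,\mathbf 1\{\Theta<0\}\Big],
\]
where $\vec y$ is still the output of the $K$-user channel and
\[
4\Theta=\min_{\vec x}\|\vec y-\vec S\vec x+\vec c\|^2-\min_{\vec x}\|\vec y-\vec S\vec x-\vec c\|^2 .
\]
Let $(Z_1,Z_2)$ be the coordinates of $\sqrt N\mathsf P\vec c$ in the Gram--Schmidt basis of $(\vec n,\bar{\vec r})$. They are independent standard Gaussian variables. The exponential weight has a bounded second moment. In the limit we may thus discard events of vanishing probability and replace the weight by $e^{Z_1/\sigma-1/(2\sigma^2)}$. Since $\Theta$ is odd in $\vec c$ and almost surely nonzero,
\begin{equation}
P_{\rm ML}^{(K+1)}=p+2e^{-1/(2\sigma^2)}\,\E\big[\sinh(Z_1/\sigma)\,\mathbf 1\{\Theta<0<Z_1\}\big]+o(1).
\label{excess}
\end{equation}

When $\|\vec c\|\le2$, both minima are attained in $\mathcal X$, and
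\[
\Theta=\vec c\cdot\bar{\vec r}+\tfrac12[\Phi(\vec c)-\Phi(-\vec c)],\qquad
\Phi(\vec c)=\max_{\vec x\in\mathcal X}\big[\vec c\cdot\vec q(\vec x)-\tfrac12\|\vec y-\vec S\vec x\|^2\big].
\]
Condition on $(\vec S,\vec n)$. Put $\vec c'=\vec c-\mathsf P\vec c$ and $\tau=[\Phi(\vec c')-\Phi(-\vec c')]/(2k_L)$. The variable $\tau$ is symmetric and independent of $(Z_1,Z_2)$. It is a $C\sqrt{\beta d}$-Lipschitz function of $\sqrt N\vec c$, so Gaussian concentration gives $\E\tau^2\le C\beta d$ and $\E\tau^4\le C\beta^2$.

The event $|Z_1|+|Z_2|>\ell$ contributes $O(\beta^2)$ to (\ref{excess}). Outside it, (\ref{chip}) and (\ref{proj}) give, for large $K$,
\[
|\Theta/k_L-\sigma Z_1-X|\le\delta,\qquad X=\zeta Z_2+\tau,\qquad \delta=C\sqrt\beta\,d\ell^2 .
\]
We integrate over $Z_1$. Up to $O(\beta^2)+o(1)$, the second term of (\ref{excess}) then lies between $\E\,\Psi(-X-\delta)$ and $\E\,\Psi(-X+\delta)$, where
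\[
\Psi(a)=\int_0^{\max(a,0)}[f(v)-f(-v)]\,dv=\frac\rho{\sigma^2}\max(a,0)^2+O(a^4).
\]
Since $X$ is symmetric, both expectations equal
\[
\frac\rho{2\sigma^2}\E X^2+O(\delta\sqrt\beta+\beta^2)=\frac{2\rho p}{\sigma^2}\beta+O(\beta^{2-\nu}\ell^2).
\]
As $\nu$ is arbitrarily small, Theorem \ref{T2} follows.

\end{document}
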